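# A Counterexample and a Short Corrected Proof for an Extragradient Method for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wangkeeree (2008) asserts that a viscosity extragradient scheme with step sizes $\lambda_n\to0$ converges strongly to a common solution of an equilibrium problem, a variational inequality, and countably many fixed point problems. The theorem is false as stated, already on the real line, so it cannot be proved at full strength. We give a short, self-contained proof of its conclusion under its own hypotheses and one more: the viscosity weights satisfy $\alpha_n/\lambda_n^2\to0$. If this ratio has a limit, the added condition is also necessary for the conclusion to hold for all data. In finite dimensions we determine exactly which of the originally admitted parameter sequences work for all data.

## 1. Introduction

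Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $\phi:C\times C\to\mathbb R$, $A:C\to H$ and $S:C\to C$, write

$$\mathrm{EP}(\phi)=\{z\in C:\phi(z,v)\ge0\ \ \forall v\in C\},\qquad \mathrm{VI}(A,C)=\{z\in C:\langle Az,v-z\rangle\ge0\ \ \forall v\in C\},$$

and let $F(S)$ be the fixed point set of $S$. We consider the following data.

- **(H1)** $\phi$ satisfies conditions (A1)–(A4) of Section 2, $A$ is monotone and $L$-Lipschitz, and $f:C\to C$ is a contraction with constant $\rho\in[0,1)$.
- **(H2)** The nonexpansive mappings $S_n:C\to C$ converge pointwise to $S$, and $F(S)=\bigcap_nF(S_n)$.
- **(H3)** $\Omega:=F(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\ne\varnothing$.

Yao, Liou and Yao [1] studied an anchored form of Korpelevich's extragradient method [2]. S. Takahashi and W. Takahashi [3] applied viscosity approximation to equilibrium problems, and Aoyama et al. [4] treated countable families of nonexpansive mappings. Wangkeeree [5] combined these into the scheme $x_1\in C$, $u_n\in C$,

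$$
\begin{gathered}
\phi(u_n,v)+\tfrac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nt_n .
\end{gathered}\tag{1.1}
$$

Here $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,1)$ and $r_n>0$ are subject to

- **(C1)** $\alpha_n+\beta_n+\gamma_n=1$;
- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C3)** $0<\liminf\beta_n\le\limsup\beta_n<1$;
- **(C4)** $\lambda_n\to0$;
- **(C5)** $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$.

Theorem 3.1 of [5] assumes (H1)–(H3), (C1)–(C5), and $\sum_n\sup_{z\in B}\|S_{n+1}z-S_nz\|<\infty$ for bounded $B\subset C$. (The hypothesis on $f$ appears only in its proof.) It asserts that $x_n$, $u_n$ and $y_n$ converge strongly to the point $q=P_\Omega f(q)$. This assertion is false.

**Example 1.1.** Take $H=C=\mathbb R$, $\phi=0$, $A=S_n=I$ and $f\equiv1$, so that $\Omega=\{0\}$. Put

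$$\lambda_n=\tfrac1{n+1},\qquad \alpha_n=\tfrac12\lambda_n(1-\lambda_n),\qquad \beta_n=\tfrac12-\alpha_n,\qquad \gamma_n=\tfrac12,\qquad r_n=1 .$$

All the hypotheses hold. We have $u_n=x_n$, $y_n=(1-\lambda_n)x_n$ and $t_n=(1-2\alpha_n)x_n$, whence

$$x_{n+1}-\tfrac12=(1-2\alpha_n)\left(x_n-\tfrac12\right).$$

Thus $x_n\to\frac12\notin\Omega$ for every $x_1$.

The gap in [5] lies between its formulas (3.52) and (3.53). That step uses $(t_n-u_n)/\lambda_n\to0$, although only $t_n-u_n\to0$ has been shown. In the example the quotient tends to $-\frac12$. With $x_1=1$, the example also refutes Corollary 3.3 of [5], which is quoted there from [1].

In this paper we prove the conclusion of [5, Theorem 3.1] under the one extra condition $\alpha_n/\lambda_n^2\to0$. Both bounded-variation assumptions, on $\{r_n\}$ and on $\{S_n\}$, are dropped, and (C4) is relaxed. We then show in what sense the extra condition is necessary.

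The closest earlier work known to us is that of Sulaver [6]. It establishes the threshold $\alpha_n=o(r_n^2)$ for the different iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TQ_{r_n}x_n$, where $Q_r$ is an equilibrium resolvent. It does not discuss (1.1) or [5]. The quadratic scale and the observation that the residuals are $O(\alpha_n)$ at the decisive indices are both found there. Our two examples are extragradient versions of its Examples 5.2 and 5.3. The idea of examining the indices at which the distance to the solution fails to decrease is due to Maingé [7]; see also [8, 9].

Proofs in this tradition first establish boundedness, then derive a recursion, and then invoke a lemma on real sequences. We examine instead the indices at which the squared distance fails to *contract* by the factor $1-(1-\rho)\alpha_n$. At those indices a single inequality gives boundedness, small residuals, and convergence. At the other indices there is nothing to prove. We therefore need no preliminary boundedness or asymptotic regularity step, and none of the sequence lemmas of Suzuki, Xu or Maingé. We also avoid Opial's condition, maximal monotonicity, and the theory of equilibrium resolvents.

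## 2. Preliminaries

The conditions on the bifunction are:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{s\downarrow0}\phi(sz+(1-s)x,y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous.

These hold for all $x,y,z\in C$. They guarantee that the point $u_n$ in (1.1) exists [10]. Our proofs do not use this fact, since they apply to any sequences satisfying (1.1). We shall use the projection inequality $\langle x-P_Cx,v-P_Cx\rangle\le0$ for $v\in C$, and the identity

$$2\langle a-b,b-v\rangle=\|a-v\|^2-\|b-v\|^2-\|a-b\|^2.\tag{2.1}$$

The first lemma is Minty's classical argument [11], in the form used in [10], applied to all three problems at once.

**Lemma 2.1.** *Assume (H1) and (H2). A point $z\in C$ lies in $\Omega$ if and only if*

$$\phi(v,z)\le0,\qquad\langle Av,z-v\rangle\le0,\qquad\langle v-Sv,z-v\rangle\le0\qquad\forall v\in C.\tag{2.2}$$

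*In particular, $\Omega$ is closed and convex.*

*Proof.* Let $\psi$ satisfy (A1)–(A4). If $z\in\mathrm{EP}(\psi)$, then $\psi(\cdot,z)\le0$ by (A2). Conversely, suppose $\psi(\cdot,z)\le0$. For $v\in C$ and $0<s<1$, put $v_s=sv+(1-s)z$. Then

$$0=\psi(v_s,v_s)\le s\psi(v_s,v)+(1-s)\psi(v_s,z)\le s\psi(v_s,v),$$

so (A3) gives $\psi(z,v)\ge0$.

Apply this to $\phi$, to $\langle Ax,y-x\rangle$, and to $\langle x-Sx,y-x\rangle$. The last two satisfy (A1)–(A4) because $A$ and $I-S$ are monotone and Lipschitz, $S$ being nonexpansive. Their equilibrium sets are $\mathrm{VI}(A,C)$ and $F(S)$; for the latter, test with $y=Sx$. ∎

Under (H1)–(H3), the contraction $P_\Omega f$ therefore has a unique fixed point $q$, and

$$\langle f(q)-q,z-q\rangle\le0\qquad\forall z\in\Omega.\tag{2.3}$$

The next lemma records the standard one-step estimates. The second goes back to Korpelevich [2]; for an arbitrary test point, compare [12].

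**Lemma 2.2.** *Assume (H1) and (1.1). For every $v\in C$,*

$$2r_n\phi(v,u_n)\le\|x_n-v\|^2-\|u_n-v\|^2-\|x_n-u_n\|^2,\tag{2.4}$$

$$2\lambda_n\langle Av,y_n-v\rangle\le\|u_n-v\|^2-\|t_n-v\|^2-(1-L\lambda_n)\left(\|u_n-y_n\|^2+\|y_n-t_n\|^2\right).\tag{2.5}$$

*Proof.* We omit the index $n$. By (A2) and (1.1), $r\phi(v,u)\le\langle x-u,u-v\rangle$, which is (2.4) by (2.1). Monotonicity of $A$ and the projection inequalities for $t$ and $y$ give

$$
\begin{aligned}
\lambda\langle Av,y-v\rangle&\le\lambda\langle Ay,t-v\rangle+\lambda\langle Au,y-t\rangle+\lambda\langle Ay-Au,y-t\rangle\\
&\le\langle u-t,t-v\rangle+\langle u-y,y-t\rangle+\tfrac12L\lambda\left(\|u-y\|^2+\|y-t\|^2\right).
\end{aligned}
$$

Expanding the last two inner products by (2.1) yields (2.5). ∎

## 3. Main results

**Theorem 3.1.** *Assume (H1)–(H3). Let the sequences satisfy (1.1), where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\lambda_n,r_n>0$ satisfy (C1)–(C3) and*

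- **(C4′)** $\limsup L\lambda_n<1$;
- **(C5′)** $\liminf r_n>0$;
- **(C6)** $\alpha_n/\lambda_n^2\to0$.

*Then $x_n$, $u_n$ and $y_n$ converge strongly to $q=P_\Omega f(q)$.*

Conditions (C4) and (C5) imply (C4′) and (C5′), so (C6) is the only addition to the hypotheses of [5]. It allows vanishing steps, and it follows from (C2) when $\inf\lambda_n>0$.

*Proof.* Choose $c>0$ such that $\beta_n$, $\gamma_n(1-L\lambda_n)$ and $r_n$ are at least $c$ for all large $n$. We consider only such $n$. Put $\kappa=1-\rho$, $d_n=\|x_n-q\|$, and

$$R_n=\|x_{n+1}-x_n\|^2+\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-t_n\|^2+\|S_nt_n-x_{n+1}\|^2 .$$

**Step 1** (the basic inequality). We claim that

$$(1+\kappa\alpha_n)d_{n+1}^2+cR_n\le(1-\kappa\alpha_n)d_n^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle.\tag{3.1}$$

For $v=q$, the left sides of (2.4) and (2.5) are nonnegative. Adding them and using $\|S_nt_n-q\|\le\|t_n-q\|$ gives

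$$\|S_nt_n-q\|^2\le d_n^2-\|x_n-u_n\|^2-(1-L\lambda_n)\left(\|u_n-y_n\|^2+\|y_n-t_n\|^2\right).$$

We also have

$$
\begin{aligned}
2\langle f(x_n)-q,x_{n+1}-q\rangle&\le\rho\,(d_n^2+d_{n+1}^2)+2\langle f(q)-q,x_{n+1}-q\rangle,\\
2\langle x_n-q,x_{n+1}-q\rangle&=d_n^2+d_{n+1}^2-\|x_{n+1}-x_n\|^2,\\
2\langle S_nt_n-q,x_{n+1}-q\rangle&=\|S_nt_n-q\|^2+d_{n+1}^2-\|S_nt_n-x_{n+1}\|^2 .
\end{aligned}
$$

Add these three lines with weights $\alpha_n,\beta_n,\gamma_n$, and insert the preceding bound. The left sides sum to $2d_{n+1}^2$. Since $\rho\alpha_n+\beta_n+\gamma_n=1-\kappa\alpha_n$, we obtain (3.1).

**Step 2** (small residuals force weak limits into $\Omega$). Suppose that, along some subsequence,

$$x_{n+1}\rightharpoonup z,\qquad R_n\to0,\qquad \|u_n-t_n\|/\lambda_n\to0 .$$

Then $z\in C$. Along the same subsequence, $x_n,u_n,y_n,t_n$ are bounded and converge weakly to $z$, and $t_n-S_nt_n\to0$. Fix $v\in C$. By (2.4), (2.5) and the monotonicity of $I-S_n$,

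$$
\begin{aligned}
\phi(v,u_n)&\le\frac{\|x_n-u_n\|}{2r_n}\left(\|x_n-v\|+\|u_n-v\|\right)\to0,\\
\langle Av,y_n-v\rangle&\le\frac{\|u_n-t_n\|}{2\lambda_n}\left(\|u_n-v\|+\|t_n-v\|\right)\to0,\\
\langle v-S_nv,t_n-v\rangle&\le\langle t_n-S_nt_n,t_n-v\rangle\to0 .
\end{aligned}
$$

By (A4) and $S_nv\to Sv$, the limit $z$ satisfies (2.2). Hence $z\in\Omega$.

**Step 3** ($x_n\to q$). Let

$$K=\{n:\ d_{n+1}^2>(1-\kappa\alpha_n)d_n^2\}.$$

If $K$ is finite, then $d_n\to0$ because $\sum\alpha_n=\infty$. Suppose $K$ is infinite. For $n\in K$, (3.1) gives

$$\kappa\alpha_nd_{n+1}^2+cR_n<2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle.\tag{3.2}$$

So for $n\in K$ we have $\alpha_n>0$, then $d_{n+1}\le2\|f(q)-q\|/\kappa$, and then $R_n=O(\alpha_n)$. By (C2) and (C6), it follows that along $K$

$$R_n\to0,\qquad \|u_n-t_n\|/\lambda_n\le2\sqrt{R_n}/\lambda_n\to0.\tag{3.3}$$

Every subsequence of $K$ has a further subsequence along which $x_{n+1}$ converges weakly to some $z$, and $z\in\Omega$ by Step 2. Along it, (3.2) and (2.3) give

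$$\limsup\kappa d_{n+1}^2\le2\langle f(q)-q,z-q\rangle\le0 .$$

Thus $d_{n+1}\to0$ along $K$. Outside $K$ we have $d_{n+1}\le d_n$. Hence $d_{n+1}\le d_{m+1}$, where $m$ is the largest element of $K$ not exceeding $n$, and so $d_n\to0$.

In either case (3.1) now gives $R_n\to0$, so $u_n$ and $y_n$ also converge to $q$. ∎

**Remark 3.2.** Condition (C6) was used only for the second limit in (3.3). So under the hypotheses of [5] alone, the conclusion holds for every orbit with $(t_n-u_n)/\lambda_n\to0$. This is the property that [5] uses without proof.

We next ask how much of (C6) is needed. Consider its averaged form:

- **(C7)** for every $\varepsilon>0$, $\displaystyle\limsup_{m\to\infty}\ \sup_{n\ge m}\ \sum_{k=m}^n(\alpha_k-\varepsilon\lambda_k^2)\le0$.

**Theorem 3.3.** *Fix $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,1)$ and $r_n>0$ satisfying (C1)–(C5).*

1. *If (C7) fails, there are data in $\mathbb R^2$ satisfying (H1)–(H3), with $S_n$ independent of $n$, and a starting point for which $x_n\not\to q$.*
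2. *If (C7) holds and $\dim H<\infty$, then $x_n,u_n,y_n\to q$ for all data satisfying (H1)–(H3).*
3. *If $\alpha_n/\lambda_n^2$ has a limit in $[0,\infty]$, then the conclusion of [5, Theorem 3.1] holds for all Hilbert spaces and all admissible data if and only if that limit is $0$.*

*Proof.* (1) Take $H=C=\mathbb R^2$, $\phi=0$, $A(a,b)=(-b,a)$, $S_n(a,b)=(a,0)$ and $f\equiv x_1=(1,0)$. Then $\Omega=\{0\}$ and $t_n=(1-\lambda_n^2)x_n-\lambda_nAx_n$. Hence $x_n=(\xi_n,0)$, where

$$\xi_{k+1}-\xi_k=\alpha_k(1-\xi_k)-\gamma_k\lambda_k^2\xi_k .$$

Suppose $\xi_k\to0$, and let $\varepsilon>0$. For large $k$, the right side is at least $\frac12(\alpha_k-\varepsilon\lambda_k^2)$. So for large $m$ the sum in (C7) is at most $2(\xi_{n+1}-\xi_m)$, and (C7) holds.

(2) Steps 1 and 2 and inequality (3.2) do not use (C6). The sequence $\{x_n\}$ is bounded, since $d_{n+1}$ is bounded on $K$ and $d_{n+1}\le d_n$ outside $K$. Step 1 used only that $q\in\Omega$, so we may replace $q$ there by the bounded points $P_\Omega x_n$. With $h_n=\operatorname{dist}(x_n,\Omega)^2$, this gives a constant $M>0$ such that

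$$h_{n+1}\le h_n+M\alpha_n-cR_n .$$

Fix $\eta>0$. There is $\varepsilon>0$ such that $cR_n\ge M\varepsilon\lambda_n^2$ for all large $n$ with $h_n\ge\eta$. Otherwise some subsequence would satisfy $h_n\ge\eta$, $R_n/\lambda_n^2\to0$ and, by compactness, $x_n\to z$. Step 2 would then give $z\in\Omega$, a contradiction. Hence

$$h_{n+1}-h_n\le M(\alpha_n-\varepsilon\lambda_n^2)\qquad\text{for all large $n$ with }h_n\ge\eta .$$

Since $\alpha_k-\varepsilon\lambda_k^2=2(\alpha_k-\frac\varepsilon2\lambda_k^2)-\alpha_k$, conditions (C7) and (C2) give $\sum(\alpha_k-\varepsilon\lambda_k^2)=-\infty$. So $h_m<\eta$ for infinitely many $m$. For large $n$, let $m$ be the last such index not exceeding $n$. Then

$$h_{n+1}\le\eta+M\alpha_m+M\sum_{k=m+1}^n(\alpha_k-\varepsilon\lambda_k^2),$$

and (C7) yields $\limsup h_n\le\eta$. Thus $h_n\to0$. By (2.3) and (3.2),

$$\kappa d_{n+1}^2\le2\|f(q)-q\|\sqrt{h_{n+1}}\qquad(n\in K),$$

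and we conclude as in Step 3.

(3) If the limit is $0$, apply Theorem 3.1. If it is positive, then $\alpha_k-\varepsilon\lambda_k^2\ge\alpha_k/2$ for some $\varepsilon>0$ and all large $k$. Then (C7) fails by (C2), and part (1) applies. ∎

We do not know whether (C7) suffices in infinite dimensions.

As in [4, 5], convex combinations let us treat any countable family with a common fixed point.

**Corollary 3.4.** *Assume (H1). Let $T_k:C\to C$ be nonexpansive, with*

$$\Omega=\bigcap_kF(T_k)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\ne\varnothing .$$

*Let $(\mu_n^k)_{k\ge1}$ be probability vectors converging in $\ell^1$, as $n\to\infty$, to a vector $(\mu^k)$ with positive entries. If the parameters are as in Theorem 3.1, then scheme (1.1) with $S_n=\sum_k\mu_n^kT_k$ converges strongly to $q=P_\Omega f(q)$.*

*Proof.* Fix $p\in\Omega$. For $z\in C$, the points $T_kz$ lie within $\|z-p\|$ of $p$. So each $S_n$ is a well-defined nonexpansive self-map of $C$, and $S_n\to S=\sum_k\mu^kT_k$ pointwise. If $Sz=z$, then (2.1) gives

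$$\sum_k\mu^k\|z-T_kz\|^2\le2\sum_k\mu^k\langle z-T_kz,z-p\rangle=0 .$$

Thus $F(S)\subset\bigcap_kF(T_k)\subset\bigcap_nF(S_n)\subset F(S)$, and Theorem 3.1 applies. ∎

## 4. Applications

Let $B:H\to2^H$ be maximal monotone, with domain $D(B)$. For $s>0$, the resolvent $J_s=(I+sB)^{-1}$ is a nonexpansive map of $H$ into $D(B)$, and $F(J_s)=B^{-1}0$ [11]. Example 1.1 with $B=0$ shows that [5, Theorem 4.2] also needs correction. In the version below, the assumption $D(B)\subset C$ keeps the iterates in $C$.

**Theorem 4.1.** *Assume (H1), $D(B)\subset C$, and*

$$\Omega=B^{-1}0\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\ne\varnothing .$$

*Let the parameters be as in Theorem 3.1, with $r_n\to r\in(0,\infty)$. Then scheme (1.1) with $S_n=J_{r_n}|_C$ converges strongly to $q=P_\Omega f(q)$.*

*Proof.* Since $(z-J_rz)/r\in BJ_rz$, we have $J_rz=J_s\bigl(J_rz+\frac sr(z-J_rz)\bigr)$. Nonexpansiveness of $J_s$ gives

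$$\|J_sz-J_rz\|\le|1-s/r|\,\|z-J_rz\| .$$

So (H2) holds with $S=J_r|_C$, and Theorem 3.1 applies. ∎
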